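# Policy Optimization in Robust Control: An Elementary Proof of Weak Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Liao, and Zheng proved that the $\mathcal H_\infty$ cost of static output feedback is weakly convex on every convex subset of a sublevel set. We give a short proof of this theorem under the same assumptions. It holds a worst-case state fixed while the gain varies, and then applies the arithmetic–geometric mean inequality twice. It uses no derivatives, no coercivity, and no result from nonsmooth analysis. It also yields an explicit modulus, cubic in the cost level, and this order cannot be improved. As an application, the subgradient method attains the known convergence rate without assuming that the costs of its iterates stay bounded.

## I. Introduction

In $\mathcal H_\infty$ control, a feedback gain is judged by the largest amplification of a disturbance that it permits [2]. Searching directly over gains leads to a nonsmooth cost on a nonconvex domain. Local methods for this problem go back at least to Apkarian and Noll [3], and randomized methods with complexity bounds appear in [4], [5]. The cost is known to be lower-$C^2$ [6], and hence weakly convex near each point [7, Th. 10.33].

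The main theorem of Watanabe, Liao, and Zheng [1, Th. 1] makes this property uniform: one modulus serves all convex subsets of a sublevel set. From it they derive a rate for the subgradient method, following Davis and Drusvyatskiy [8]. Wang and Tang [9] have since used the property in a zeroth-order method for state feedback. Soleymani and Jaillet [10] study related optimality guarantees for dynamic output feedback.

The proof in [1] has four ingredients:

- coercivity of the cost, imported from [5], which makes sublevel sets compact;
- a real symmetric embedding of the complex transfer matrix;
- a bound on the Hessians of its entries, obtained from analyticity and compactness;
- the weak convexity of a Lipschitz convex function composed with a smooth map.

One can skip the embedding and the composition rule by using the lower-$C^2$ representation in [6] and [1, Lem. 2]. This is the shortest earlier route known to us, and it still needs coercivity and the Hessian bound.

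The proof below needs none of the four. We make three contributions.

1. **An elementary proof.** For a fixed disturbance, the closed-loop signals are rational in the gain. For a fixed *state*, they are affine in it. This reduces the theorem to a scalar inequality.
2. **A stronger conclusion.** The proof gives a quadratic minorant on the whole stabilizing set, even when that set is disconnected. Its curvature is explicit and of optimal order. The proof also works in continuous time, where coercivity can fail.
3. **The subgradient method.** For an explicit step size, the iterates provably remain in a sublevel set. This is assumed in [1, Th. 3].

The first step has classical precedents. Treating a change of gain as an additional disturbance is the idea behind the small-gain theorem [2]. Describing a resolvent norm through residuals $(\zeta I-A)x$ is standard for pseudospectra [11]. Our contribution is to obtain weak convexity from this viewpoint. The weak Polyak–Łojasiewicz inequality of [1] is an independent result and is not treated here.

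Section II fixes the setting, and Section III contains the complete proof of the main theorem. Section IV gives the application, and Section V concludes. The Appendix serves only Section IV.

## II. Preliminaries and Problem Statement

### A. The $\mathcal H_\infty$ cost of a static gain

We study the plant and policy

$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad u_t=KCx_t,$$

with real matrices, state weight $Q$, and input weight $R$. Let $\mathcal K$ be the set of $K\in\mathbb R^{n_u\times n_y}$ for which $A+BKC$ has spectral radius less than one. For $K\in\mathcal K$, put

$$\mathbf T(K,\omega)=\begin{bmatrix}Q^{1/2}\\ R^{1/2}KC\end{bmatrix}(e^{j\omega}I-A-BKC)^{-1}B_w,\qquad J(K)=\max_{\omega\in[0,2\pi]}\|\mathbf T(K,\omega)\|. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. We write $\mathcal K_\nu=\{K\in\mathcal K: J(K)\le\nu\}$ and $J^\star=\inf_{\mathcal K}J$.

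The standing hypotheses are those of [1].

**Assumption 1.** $Q$ and $R$ are positive definite, $B_w$ and $C$ have full row rank, and $\mathcal K\neq\emptyset$.

Define

$$D=\begin{bmatrix}0\\R^{1/2}\end{bmatrix},\qquad E=B_w^{\mathsf T}(B_wB_w^{\mathsf T})^{-1}B,\qquad c=\|CQ^{-1/2}\|>0.$$

Then $B_wE=B$, $\|D\|^2=\|R\|$, and $\|Cx\|\le c\|Q^{1/2}x\|$ for all $x$.

### B. Problem statement

Given $\nu>0$, we seek $m_\nu>0$, depending only on $\nu$ and the problem data, such that $J+\frac{m_\nu}{2}\|\cdot\|_F^2$ is convex on every convex subset of $\mathcal K_\nu$.

## III. Weak Convexity of the $\mathcal H_\infty$ Cost

### A. A global quadratic minorant

**Theorem 1 (Weak convexity).** *Under Assumption 1, let $\nu>0$ and*

$$m_\nu=c^2\left(\|R\|\,\nu+\|E\|^2\nu^3\right). \tag{2}$$

*For every $K\in\mathcal K_\nu$ there is a real matrix $G_K$ such that*

$$J(M)\ \ge\ J(K)+\langle G_K,M-K\rangle-\frac{m_\nu}{2}\|M-K\|_F^2\qquad\text{for all }M\in\mathcal K. \tag{3}$$

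*In particular, $J+\frac{m_\nu}{2}\|\cdot\|_F^2$ is convex on every convex set $V\subset\mathcal K_\nu$.*

The last assertion is [1, Th. 1]. Inequality (3) says more, because the segment from $K$ to $M$ may leave $\mathcal K$. The proof is in Section III-B. It does not depend on the following example, which shows that the exponent in (2) is correct.

**Example 1 (Cubic growth is necessary).** Take $A=B=B_w=C=Q=R=I_2$, so that $m_\nu=\nu+\nu^3$. For $0<\varepsilon\le 3/8$ and $|s|\le1$, let

$$K(s)=\varepsilon H_s,\qquad H_s=\begin{bmatrix}-1&\frac34(1+s)\\ \frac34(1-s)&-1\end{bmatrix}.$$

The closed-loop matrix $I+K(s)$ is entrywise nonnegative, with eigenvalues $1-\varepsilon\pm\frac34\varepsilon\sqrt{1-s^2}\in(0,1)$. By the Neumann series, its resolvent on the unit circle is entrywise dominated in modulus by the resolvent at $\omega=0$, which is $-K(s)^{-1}$.

The singular values of $H_{\pm1}$ are $2$ and $1/2$, so $\|K(s)\|\le2\varepsilon\le3/4$. Hence

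$$\|H_s^{-1}\|/\varepsilon\ \le\ J(K(s))\ \le\ \tfrac54\|H_s^{-1}\|/\varepsilon .$$

The symmetric part of $H_s$ is $H_0\preceq-\frac14I$. Thus $\|H_s^{-1}\|\le4$, with equality at $s=0$. The segment therefore lies in $\mathcal K_\nu$ for $\nu=5/\varepsilon$, while $J(K(0))\ge4/\varepsilon$ and $J(K(\pm1))\le5/(2\varepsilon)$.

If $J+\frac m2\|\cdot\|_F^2$ is convex on this segment, the midpoint inequality gives $\frac{3}{2\varepsilon}\le\frac{9}{16}m\varepsilon^2$. That is, $m\ge\frac{8}{375}\nu^3$.

### B. Proof of Theorem 1

**Step 1: fix the state.** Let $\gamma=J(K)$, which is positive because $Q\succ0$ and $B_w\ne0$. Choose $\omega$ and a complex unit vector $w$ such that $z=\mathbf T(K,\omega)w$ has norm $\gamma$. The corresponding state is

$$x=(e^{j\omega}I-A-BKC)^{-1}B_ww .$$

For $M\in\mathcal K$, put $d=(M-K)Cx$. Since $Q^{1/2}x$ is the upper block of $z$,

$$\|d\|\le c\gamma\|M-K\|_F. \tag{4}$$

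We have $(e^{j\omega}I-A-BMC)x=B_w(w-Ed)$. So under the gain $M$, the disturbance $w-Ed$ produces the same state $x$, and the output is $\mathbf T(M,\omega)(w-Ed)=z+Dd$. Therefore

$$a\le J(M)\,b,\qquad\text{where } a=\|z+Dd\|,\quad b=\|w-Ed\|. \tag{5}$$

**Step 2: apply the arithmetic–geometric mean inequality twice.** With (5) in the last step,

$$J(M)+\frac{a^2}{2\gamma}+\frac{\gamma b^2}{2}\ \ge\ J(M)+ab\ \ge\ 2\sqrt{a\,J(M)\,b}\ \ge\ 2a. \tag{6}$$

**Step 3: expand the squares.** Substitute into (6) the identities

$$a^2=\gamma^2+2\operatorname{Re}(z^{\mathsf H}Dd)+\|Dd\|^2,\qquad b^2=1-2\operatorname{Re}(w^{\mathsf H}Ed)+\|Ed\|^2$$

and the Cauchy–Schwarz bound $a\ge\gamma+\gamma^{-1}\operatorname{Re}(z^{\mathsf H}Dd)$. With $g=\gamma^{-1}D^{\mathsf T}z+\gamma E^{\mathsf T}w$, the result is

$$J(M)\ \ge\ \gamma+\operatorname{Re}(g^{\mathsf H}d)-\frac12\left(\frac{\|Dd\|^2}{\gamma}+\gamma\|Ed\|^2\right).$$

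The middle term equals $\langle G_K,M-K\rangle$ for $G_K=\operatorname{Re}\big(g\,(Cx)^{\mathsf H}\big)$, which does not depend on $M$. By (4) and $\gamma\le\nu$, the expression in parentheses is at most $m_\nu\|M-K\|_F^2$. This proves (3).

For $F=J+\frac{m_\nu}{2}\|\cdot\|_F^2$, inequality (3) reads $F(M)\ge F(K)+\langle G_K+m_\nu K,M-K\rangle$. Thus on $V$ the function $F$ is the maximum of these affine functions over $K\in V$, and so it is convex. $\square$

**Remark 1 (Continuous time).** Replace $e^{j\omega}$ by $j\omega$ with $\omega\in\mathbb R$, and let $\mathcal K$ consist of the gains that make $A+BKC$ Hurwitz. The transfer matrix is nonzero and strictly proper, so its norm peaks at a finite frequency. The proof applies unchanged, with the same $m_\nu$.

## IV. The Subgradient Method

### A. Subgradients and the Moreau envelope

Starting from $K_0\in\mathcal K$, the method iterates

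$$K_{t+1}=K_t-\alpha_tG_t,\qquad G_t\in\partial J(K_t),\quad\alpha_t>0. \tag{7}$$

Here $\partial J$ is the Clarke subdifferential. For a locally Lipschitz function, it is the convex hull of all limits of gradients at points tending to the given point [12, Th. 2.5.1]. Put

$$\ell_\nu=c\left(\|R\|^{1/2}+\|E\|\nu\right),\qquad\text{so that } m_\nu\le\nu\ell_\nu^2 .$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Under Assumption 1, $\mathcal K$ is open, $J$ is locally Lipschitz, and $\mathcal K_\nu$ is closed. For $K\in\mathcal K_\nu$:*

1. *$(1-\ell_\nu\|M-K\|_F)\,J(M)\le J(K)$ for all $M\in\mathcal K$.*
2. *Every $M$ with $\ell_\nu\|M-K\|_F<1$ lies in $\mathcal K$.*
3. *Every $G\in\partial J(K)$ has $\|G\|_F\le\nu\ell_\nu$ and satisfies (3) in place of $G_K$.*

Part 1 shows that $J$ is $\nu\ell_\nu$-Lipschitz on $\mathcal K_\nu$. Its proof uses only (4) and (5), so it holds in continuous time too. This settles a point left open in [1, Rem. 1].

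For $\rho>0$ and any gain $K$, stabilizing or not, the Moreau envelope is

$$J_\rho(K)=\min_{M\in\mathcal K}\Big\{J(M)+\frac\rho2\|M-K\|_F^2\Big\}. \tag{8}$$

The minimum is attained because $J$ is nonnegative and continuous, with closed sublevel sets.

**Lemma 2.** *Let $K\in\mathcal K_\nu$ and $\rho>m_\nu$. Then (8) has a unique minimizer $\hat K$, and $\nabla J_\rho(K)=\rho(K-\hat K)\in\partial J(\hat K)$. Moreover,*

$$\langle G,\nabla J_\rho(K)\rangle\ge(1-m_\nu/\rho)\,\|\nabla J_\rho(K)\|_F^2\qquad\text{for all }G\in\partial J(K).$$

A small $\nabla J_\rho(K)$ thus places $K$ close to a nearly stationary gain.

### B. Convergence without a boundedness assumption

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *If $K_t\in\mathcal K_\nu$ and $\|G_t\|_F\le H$ for $0\le t\le T$, then for every $\rho>m_\nu$,*

$$\min_{0\le t\le T}\|\nabla J_\rho(K_t)\|_F^2\le\frac{\rho}{\rho-m_\nu}\cdot\frac{J_\rho(K_0)-J^\star+\frac{\rho H^2}{2}\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.$$

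2. *For any $K_0\in\mathcal K$, take $\nu=2J(K_0)$, $\rho=2\nu\ell_\nu^2$, and $\alpha_t=1/(\rho\sqrt{T+1})$. Then $K_0,\dots,K_{T+1}\in\mathcal K_\nu$, and*

$$\min_{0\le t\le T}\|\nabla J_\rho(K_t)\|_F^2\le\frac{3\nu^2\ell_\nu^2}{\sqrt{T+1}} .$$

Part 1 corresponds to [1, Th. 3], and its descent computation is that of [8]. The bound printed in [1] has a threshold $\rho_{\min}$, depending on the run, in place of $\rho$ in the term $\rho H^2/2$. We state the form that the argument of [8] gives. Because (3) is global, $\rho$ need not depend on the distance from the iterates to the boundary of $\mathcal K_\nu$. In part 2, the idea of confining the iterates through the envelope follows Li, Zhao, Zhu, and So [13].

*Proof.* Suppose $K_t\in\mathcal K_\nu$. Taking $M=\hat K_t$ in the definition of $J_\rho(K_{t+1})$ and using Lemma 2 gives

$$J_\rho(K_{t+1})\le J_\rho(K_t)-\alpha_t\Big(1-\frac{m_\nu}{\rho}\Big)\|\nabla J_\rho(K_t)\|_F^2+\frac{\rho\alpha_t^2}{2}\|G_t\|_F^2. \tag{9}$$

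Summing over $t$ and using $J_\rho\ge J^\star$ proves part 1.

For part 2, note that $\rho\ge2m_\nu$. We first show that

$$J_\rho(K)\le\tfrac34\nu\quad\Longrightarrow\quad K\in\mathcal K_\nu. \tag{10}$$

Let $M$ attain the minimum in (8), and put $s=\ell_\nu\|K-M\|_F$. Then $J(M)+\nu s^2\le\frac34\nu$, so $M\in\mathcal K_\nu$ and $s<1$. Lemma 1, applied at $M$, gives $K\in\mathcal K$ and

$$(1-s)J(K)\le J(M)\le\nu\left(\tfrac34-s^2\right)\le\nu(1-s).$$

This proves (10).

Now suppose $K_0,\dots,K_t\in\mathcal K_\nu$ with $t\le T$. At each of these iterates, Lemma 1 bounds the last term of (9) by $\nu/(4(T+1))$. Hence $J_\rho(K_{t+1})\le J(K_0)+\nu/4=\frac34\nu$, and (10) gives $K_{t+1}\in\mathcal K_\nu$.

By induction, part 1 applies with $H=\nu\ell_\nu$. Its right side is at most $2\cdot\frac34\nu\rho/\sqrt{T+1}$, which is the stated bound. $\square$

## V. Conclusion

Weak convexity of the $\mathcal H_\infty$ cost follows from fixing a worst-case state and applying the scalar inequality (6). The resulting global minorant also gives an $\mathcal O(\epsilon^{-4})$ guarantee for the subgradient method from any stabilizing gain. The argument depends on the assumptions, shared with [1], that $Q\succ0$ and that $B_w$ has full row rank. We make no claim for general plants without them.

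## Appendix

### A. Proof of Lemma 1

*Part 1.* Step 1 of Section III-B requires only that both gains be stabilizing. Apply it with $K$ and $M$ exchanged, so that $\gamma=J(M)$. By (5) and the triangle inequality,

$$\gamma-\|R\|^{1/2}\|d\|\le J(K)\,(1+\|E\|\|d\|)\le J(K)+\nu\|E\|\|d\|.$$

Now use (4).

*Part 2.* Suppose $M\notin\mathcal K$. By continuity of the spectral radius, some $M'$ on the segment from $K$ to $M$ satisfies $(A+BM'C)x=e^{j\omega}x$ with $x\neq0$. For $d=(M'-K)Cx$, we have $(e^{j\omega}I-A-BKC)x=B_wEd$. Then

$$\|Q^{1/2}x\|\le\|\mathbf T(K,\omega)Ed\|\le\nu\|E\|\,c\,\|M-K\|_F\|Q^{1/2}x\|<\|Q^{1/2}x\|,$$

a contradiction.

*Openness, Lipschitz continuity, and closedness.* By part 1, $J$ is Lipschitz on each sublevel set. By parts 1 and 2, the ball of radius $1/(2\ell_\nu)$ about any point of $\mathcal K_\nu$ lies in $\mathcal K_{2\nu}$. Hence $\mathcal K$ is open and $J$ is locally Lipschitz. The same inclusion puts the closure of $\mathcal K_\nu$ inside $\mathcal K$, so $\mathcal K_\nu$ is closed by continuity of $J$.

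*Part 3.* Suppose $J$ is differentiable at $K'$, and let $\gamma=J(K')$. The minorant (3) at $K'$, taken with level $\gamma$, touches $J$ at $K'$. Therefore $\nabla J(K')=G_{K'}$. The formula in Step 3 gives $\|G_{K'}\|_F\le\|g\|\|Cx\|\le\gamma\ell_\gamma$.

As $K'\to K$, we have $\gamma\to J(K)\le\nu$. So every limit of such gradients satisfies (3) at $K$ and has norm at most $\nu\ell_\nu$. Both properties are preserved by convex combinations. $\square$

### B. Proof of Lemma 2

Let $M,M'\in\mathcal K_\nu$, $G\in\partial J(M)$, and $G'\in\partial J(M')$. Adding the two instances of (3) supplied by Lemma 1 gives

$$\langle G-G',M-M'\rangle\ge-m_\nu\|M-M'\|_F^2. \tag{11}$$

Any minimizer $\hat K$ in (8) satisfies $J(\hat K)\le J(K)\le\nu$ and the first-order condition $\rho(K-\hat K)\in\partial J(\hat K)$. Since $\rho>m_\nu$, applying (11) to two minimizers shows that they coincide. Applying it to $K$ and $\hat K$ gives the inequality of the lemma, with $\rho(K-\hat K)$ in place of $\nabla J_\rho(K)$.

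It remains to identify the gradient. Let $K'\to K$, and let $\hat K'$ be any minimizer for $K'$. These minimizers are bounded and eventually lie in the closed set $\mathcal K_{\nu+1}$. Each cluster point is a minimizer for $K$, so $\hat K'\to\hat K$. Using each minimizer as a candidate in the other problem gives

$$\rho\langle K-\hat K',K'-K\rangle\le J_\rho(K')-J_\rho(K)-\frac\rho2\|K'-K\|_F^2\le\rho\langle K-\hat K,K'-K\rangle .$$

Hence $J_\rho$ is differentiable at $K$, with gradient $\rho(K-\hat K)$. $\square$
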